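# Temporal Network Creation Games: The Impact of Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Transportation and information networks are built by many independent parties, some of whom cooperate. Gawendowicz, Klodt, Morgensterns and Skretas recently introduced a network creation game in which $n$ agents buy edges and choose their time labels. For strict temporal paths and positive labels of uniform cost, they showed that the Price of Anarchy is $\Theta(n)$. Two cooperating agents can break their worst equilibrium, so one may hope that a little cooperation removes the inefficiency.

We study this model under coalitions of at most $k$ agents in which every member must strictly gain. For all $n\ge4$ and $k\le n$, a socially optimal equilibrium exists and the Price of Anarchy is $O(n/k)$. Our main result is a matching lower bound of $\Omega(n/k)$, which holds when $k\le n^{1/90}/2000$ and $n$ is divisible by a certain number of order $k^3$. The construction uses three labels. In particular, no constant bound on the coalition size makes the Price of Anarchy sublinear.

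## 1 Introduction

Consider companies that each need their goods to reach all the others. Each company pays for some connections and decides when they run. Goods can change vehicles only if the second vehicle leaves after the first has arrived. A poorly coordinated timetable can then persist, because one company can change only its own departures. A natural remedy is an alliance whose members reschedule together and carry each other's goods.

The Network Creation Game of Fabrikant et al. [2003] models the formation of static networks by selfish agents. Bilò et al. [2023] introduced a temporal version in which the time label of each edge is given. Gawendowicz et al. [2026] let the buyer choose the label. With uniform label cost, they found a Price of Anarchy (PoA) below 2 for non-strict paths, but of $\Theta(n)$ for strict paths, which are the ones suited to transportation.

The linear bound comes from the clique in which every edge has label 1. This equilibrium is fragile, since two agents can both gain by postponing one edge each. We ask how far the bound improves when equilibria must also withstand alliances.

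### 1.1 Our Contribution

We study *$k$-strong equilibria* of the strict uniform label cost model. These are the profiles in which no coalition of at most $k$ agents can lower the cost of each of its members. Table 1 summarizes our bounds on the PoA and the Price of Stability (PoS).

| Coalition size | PoS | PoA | Existence |
|---|---|---|---|
| $k=1$ [Gawendowicz et al., 2026] | 1 | $\Theta(n)$ | Yes |
| $k\le n^{1/90}/2000$ | 1 [Prop. 1] | $\Theta(n/k)^*$ [Cor. 11] | Yes [Prop. 1] |
| any $k\le n$ | 1 [Prop. 1] | $O(n/k)$ [Thm. 2] | Yes [Prop. 1] |
| $k=n$ | 1 [Prop. 1] | $\le 2+O(1/n)$ [Thm. 2] | Yes [Prop. 1] |

*Table 1: Bounds for strict paths and uniform label cost, $n\ge 4$. The starred lower bound requires $n$ to be a multiple of $60p^3$, where $p=\Theta(k)$ is the prime of Theorem 4.*

The main result is the lower bound. In its range, coalitions of size $k$ improve the PoA by a factor of only $\Theta(k)$, even when $k$ is a small power of $n$. We have not optimized the constants or the exponent.

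Section 2 defines the model. Section 3 proves existence and the upper bound. Section 4 constructs the dense equilibria.

### 1.2 Related Work

The closest work is that of Gawendowicz et al. [2026], whose model we use and who consider deviations by single agents. For given labels and non-strict paths, Bilò et al. [2023] proved PoA bounds of $\Omega(\log n)$ and $O(\sqrt n)$. Bilò et al. [2024] added terminals and non-local purchases. Bui-Xuan et al. [2026] combine chosen labels with a distance cost, and the clique with label 1 is a Nash equilibrium of their game as well. We know of no earlier bounds for coalitions in these games.

Strong equilibria are due to Aumann [1959]. Andelman et al. [2009] introduced the strong PoA and its version for bounded coalitions, and showed that the strong PoA of the static game is at most 2. Janus and de Keijzer [2017] studied these equilibria further, and Friedrich et al. [2023] compared degrees of cooperation in the bilateral game.

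Our dense network has exactly one temporal path for every ordered pair of agents. It shares this property with the temporal hypercube of Kempe et al. [2002] and with gossip schemes without duplicate transmissions [Seress, 1986]. We build it with two standard tools, voltage assignments [Gross and Tucker, 1987] and random lifts [Amit and Linial, 2002].

## 2 Preliminaries

### 2.1 Temporal Graphs

A *temporal graph* is an undirected graph whose edges carry positive integer labels. An *$\ell$-edge* is an edge with label $\ell$. A *temporal path* is a path whose labels strictly increase, and $u$ *reaches* $v$ if there is a temporal path from $u$ to $v$. The graph is *temporally connected* if every vertex reaches every other. For $n\ge4$ vertices, this requires at least $2n-4$ edges [Baker and Shostak, 1972].

### 2.2 The Model

There is a set $V$ of $n\ge4$ agents. A strategy of $v$ is a finite set $S_v\subseteq (V\setminus\{v\})\times\mathbb Z_{\ge1}$, where $(u,\ell)\in S_v$ means that $v$ *buys* the edge $\{v,u\}$ with label $\ell$. A profile $\mathbf s$ defines the temporal graph $G(\mathbf s)$ of all bought edges. A pair that is bought several times receives the smallest label. For a constant $K\ge2$, the cost of $v$ is
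$$c(v,\mathbf s)=|S_v|+K\cdot|\{u\in V: v\text{ does not reach }u\text{ in }G(\mathbf s)\}|.$$

Gawendowicz et al. [2026] exclude labels below 1 by a penalty of at least $n$. This is equivalent for our purposes, as no agent pays more than $n-1$ in an equilibrium. The social cost is the sum of all costs, and its minimum is $2n-4$.

### 2.3 Coalitions

A *profitable deviation* of a nonempty coalition $C\subseteq V$ is a change of its members' strategies that strictly lowers the cost of every member. A profile is a *$k$-strong equilibrium* if no coalition of at most $k$ agents has one. The case $k=1$ is the Nash equilibrium. We write $\mathrm{PoA}_k$ and $\mathrm{PoS}_k$ for the largest and smallest social cost of a $k$-strong equilibrium, divided by $2n-4$.

If $v$ does not reach $u$, then buying $\{v,u\}$ helps $v$ and harms nobody. Hence every equilibrium is temporally connected. For the same reason, in a profitable deviation from a temporally connected profile we may assume that every member reaches everyone and buys strictly fewer edges than before.

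## 3 Coalitions of Any Size

We first show that optimal equilibria survive unrestricted cooperation. We then bound the cost of all $k$-strong equilibria.

### 3.1 Price of Stability

The following profile adapts the ring construction of Gawendowicz et al. [2026] so that at most one agent buys several edges.

**Proposition 1.** *For all $n\ge4$ and $k\le n$, a $k$-strong equilibrium exists and $\mathrm{PoS}_k=1$.*

*Proof.* Let agents $a,b,c,d$ buy $(b,2),(c,3),(d,2),(a,3)$, respectively. Every other agent $z$ buys $(c,1)$, and $a$ also buys $(z,4)$. The graph is temporally connected and has $2n-4$ edges.

In a profitable deviation, every member other than $a$ buys nothing. Without their own edges, $b$ and $z$ do not reach $c$, agent $c$ does not reach $d$, and $d$ does not reach $a$. So $a$ must be a member. It has to buy an edge to every $z$, since it cannot use the 1-edge $\{z,c\}$. With only these $n-4$ edges it does not reach $c$. Thus $a$ cannot gain. ∎

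### 3.2 Price of Anarchy

Agents who buy many edges can meet early and divide the late connections among themselves. Some care is needed because an early edge bought by an outsider overrides a late edge on the same pair.

**Theorem 2.** *For $1\le k\le n$, every $k$-strong equilibrium has social cost at most $3n+n(n-1)/k$. Hence $\mathrm{PoA}_k\in O(n/k)$ and $\mathrm{PoA}_n\le\frac{4n-1}{2n-4}$.*

*Proof.* Let $\kappa(u)=\max\{|S_u|-3,0\}$, and extend $\kappa$ to sets by summation. We show that $\kappa(C_0)\le n-1$ whenever $|C_0|\le k$. Averaging then gives $\kappa(V)\le n(n-1)/k$, which proves the theorem.

Suppose that $\kappa(C_0)\ge n$. We may assume that $\kappa$ is positive on $C_0$. For $C\subseteq C_0$, let $N(C)$ be the set of agents $z$ for which there is some $u\in C$ such that $z$ buys no edge to $u$. Choose an inclusion-minimal nonempty $C\subseteq C_0$ with $\kappa(C)\ge|N(C)|$.

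We assign each $z\in N(C)$ to some $u\in C$ to which $z$ buys no edge, so that $u$ receives at most $\kappa(u)$ agents. To see that this is possible, let $C'\subseteq C$ be nonempty. The agents that can only be assigned within $C'$ form the set $N(C)\setminus N(C\setminus C')$. By minimality, it has size at most $\kappa(C)-\kappa(C\setminus C')=\kappa(C')$. So Hall's theorem gives the assignment.

Write $C=\{u_1,u_2,\dots\}$. All members discard their strategies. If $u_2$ exists, it buys $(u_1,2)$, and each $u_i$ with $i\ge3$ buys $(u_1,1)$ and $(u_2,3)$. The members now reach each other by time 3.

Each member also buys a 4-edge to every non-member assigned to it. By the choice of the assignment, these labels are not overridden. Non-members outside $N(C)$ are adjacent to all members. So every member $u$ reaches everyone and pays at most $2+\kappa(u)=|S_u|-1$, a contradiction. ∎

## 4 Coalitions of Bounded Size

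The equilibrium behind the known linear bound gives no lower bound for $k\ge2$.

**Proposition 3.** *For $n\ge8$, no profile in which every pair is bought once, with label 1, is a 2-strong equilibrium.*

*Proof.* On average, an agent receives $(n-1)/2$ edges bought by others. Since $n\binom{(n-1)/2}{2}>\binom n2$, convexity gives two agents $u,v$ that both buy edges to the same two agents $z,z'$. Let $u$ drop $\{u,z'\}$ and relabel $\{u,z\}$ to 2. Let $v$ drop $\{v,z\}$ and relabel $\{v,z'\}$ to 2. Both still reach everyone. ∎

Nevertheless, dense equilibria exist for much larger coalitions.

**Theorem 4.** *For every $k\ge1$ there is a prime $p$ with $1000k\le p\le2000k$ such that the following holds. For every multiple $n$ of $60p^3$ with $n\ge p^{90}$, there is a $k$-strong equilibrium on $n$ agents that uses only the labels $1,2,3$ and has at least $n^2/(4p)$ edges.*

In the construction, each 1-edge gives access to about $p$ pairs of agents, which makes it too valuable for $k$ agents to replace. Each 2-edge gives access to one pair. A coalition can share 2-edges, but local sparsity will keep the total saving below one edge per member.

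### 4.1 The Construction

Fix a prime $p\equiv3\pmod4$ with $1000k\le p\le2000k$. It exists by Breusch [1932].

**Types and classes.** A *type* is an element of $\mathbb Z_p$. Write $i\to j$ if $j-i$ is a nonzero square. This is the Paley tournament, in which every type has $(p-1)/2$ out-neighbors and any two types have $(p-3)/4$ common out-neighbors. Fix a set of $4k$ nonzero squares, and call $i\to j$ *special* if $j-i$ lies in this set.

A *class* is a pair $c=(i,\sigma)$ of a type $i$ and a bit $\sigma$. Its *twin* is $c^*=(i,1-\sigma)$. Let $D$ be the digraph on the $2p$ classes with an arc $(i,\sigma)\to(j,\tau)$ whenever $i\to j$.

**Cells.** We use a digraph $H$ whose vertices are called *cells*. The cells are divided into sets $W_c$ of equal size, one for each class $c$. For every arc $c\to c'$ of $D$, the graph $H$ has a perfect matching directed from $W_c$ to $W_{c'}$, and it has no other arcs. An arc of $H$ is special if the arc between its types is. Every cell has $p-1$ out-arcs and $p-1$ in-arcs, and $8k$ of the in-arcs are special. Each cell also has a *color* in $\mathbb Z_3$. Lemma 5 will specify $H$ and the colors.

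**The profile.** Each cell $w$ consists of two agents, the *R-agent* $r_w$ and the *Y-agent* $y_w$. Both have the type and color of $w$. The *fiber* of a class $c$ is
$$F_c=\{r_w:w\in W_c\}\cup\{y_w:w\in W_{c^*}\},$$
and $F(x)$ denotes the fiber containing $x$. The profile $\mathbf s$ has the following edges.

1. Every fiber is a clique of 1-edges. An edge between an R-agent and a Y-agent is bought by the R-agent. An edge between R-agents of colors $\gamma$ and $\gamma+1$ is bought by the one of color $\gamma$. Every remaining edge is bought by one arbitrary endpoint.
2. For every arc $w\to w'$, agent $r_w$ buys a 2-edge. It goes to $r_{w'}$ if the arc is special and to $y_{w'}$ otherwise. We say that the arc *ends at* that agent.
3. For every cell $w$, agent $y_w$ buys a 3-edge to $r_w$.

No pair is bought twice. There are $2p$ fibers of size $n/(2p)$, so the 1-edges and 3-edges together number $n^2/(4p)$.

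**Blocks.** The *block* $B(u)$ of an agent $u$ consists of its own cell and the cells joined to $u$ by a 2-edge. It has $p+8k$ cells for an R-agent and $p-8k$ cells for a Y-agent. We will often use the following fact.

> **(P)** The blocks of the agents of any one fiber partition the set of cells.

Indeed, let $c$ have type $i$. The R-agents of $F_c$ cover $W_c$, all cells of types $j$ with $i\to j$, and all cells of types $j$ with $j\to i$ special. The Y-agents cover $W_{c^*}$ and the cells of the remaining types. Each cell is covered once.

An agent $u$ reaches both agents of every cell of $B(u)$ using only labels 2 and 3. So (P) shows that $G(\mathbf s)$ is temporally connected.

**Lemma 5.** *For $n$ as in Theorem 4, the graph $H$ and the colors can be chosen with $n/2$ cells and the following properties.*

- **(H1)** *Ignoring directions, $H$ has no cycle of length at most 4.*
- **(H2)** *Any $v\le p^5$ cells span at most $21v/20$ arcs.*
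- **(H3)** *Let $c$ be a class, $\gamma$ a color, and $u\notin F_c$ an agent that is not a Y-agent of $F_{c^*}$. Then $B(u)$ contains more than $16k$ cells that are out-neighbors of cells of color $\gamma$ in $W_c$.*

*Proof.* Put $N=5p^2$ and $M=n/(60p^3)\ge p^{86}$. Let $W_c=\{c\}\times\mathbb Z_3\times\mathbb Z_N\times[M]$, with the second coordinate as the color. For an arc $\alpha=(c,c')$ of $D$, use the matching
$$(c,\gamma,a,b)\to(c',\ \gamma+g_\alpha,\ a+h_\alpha,\ \pi_{\alpha,\gamma,a}(b)),$$
where $g_\alpha\in\mathbb Z_3$, $h_\alpha\in\mathbb Z_N$, and each $\pi_{\alpha,\gamma,a}$ is a permutation of $[M]$.

*(H1).* Ignoring directions, $D$ is simple, and each arc lies on at most $2p+4p^2<N$ cycles of length 3 or 4. So we can choose the $h_\alpha$ one at a time such that every such cycle has a nonzero signed sum. Each cell has at most one neighbor in each class. A cycle of length 3 or 4 in $H$ would therefore project to a cycle of the same length in $D$ with signed sum zero.

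*(H3).* Choose the $g_\alpha$ independently and uniformly. Let the cell of $u$ have class $c''$. The assumption on $u$ gives $c''\ne c$. Call a class $c'\neq c''$ *relevant* if $c\to c'$ and $B(u)$ meets $W_{c'}$.

If $u$ is an R-agent of $F_{c^*}$, there are $p-1$ relevant classes. Otherwise $c$ and $c''$ have different types $i$ and $j$. At least $(p-3)/4$ out-neighbors of $i$ are out-neighbors of $j$, and at least $(p-3)/4$ are in-neighbors of $j$. Thus, in every case, the number of relevant classes lies between $(p-3)/2-8k\ge0.49p$ and $p$.

For a relevant $c'$, the cell of $B(u)$ in $W_{c'}$ has one in-neighbor in $W_c$. Condition on the values $g_\alpha$ of the arcs at $c''$. The colors of these in-neighbors are then independent and uniform, because they involve the distinct values $g_{(c,c')}$. The expected number with color $\gamma$ exceeds $16k$ by at least $p/7$. By Hoeffding's inequality, the failure probability is at most $\exp(-2p/49)$.

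The event depends only on $c$, on $c''$, on whether $u$ is an R-agent, and on the difference between $\gamma$ and the color of $u$. Since $24p^2\exp(-2p/49)<1$, a good choice exists.

*(H2).* The previous properties do not depend on the permutations, so choose these independently and uniformly. Let $v\le p^5$ and $m=\lfloor21v/20\rfloor+1\le2v$. Any $m$ given pairs of cells are all adjacent with probability at most $(2/M)^m$. The probability that some $v$ cells span $m$ arcs is therefore at most
$$\binom{30p^3M}{v}\binom{\binom v2}{m}\Big(\frac2M\Big)^m\le\Big(\frac{90p^3M}{v}\Big)^v\Big(\frac{3v}{M}\Big)^m\le\Big(270p^3\Big(\frac{3v}M\Big)^{1/20}\Big)^v\le0.27^v .$$
The sum over all $v\ge1$ is less than 1. ∎

We use (H2) through the next lemma. For a subgraph $J$ of $H$, let $\mathrm{ex}(J)=|E(J)|-|V(J)|$. A *star forest* is a graph whose components, ignoring directions, are stars or single vertices.

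**Lemma 6.** *Let $J$ be a subgraph of $H$ with at most $p^5$ cells, and let $Z\subseteq V(J)$. If $J-Z$ is a star forest, then $\mathrm{ex}(J)\le|Z|/4$.*

*Proof.* Repeatedly delete cells outside $Z$ of degree at most 1. This does not decrease $\mathrm{ex}(J)$, so we may assume that all cells outside $Z$ have degree at least 2. The degrees in $Z$ then sum to at most $2\,\mathrm{ex}(J)+2|Z|$.

A component of $J-Z$ with $t$ cells has at least $\max\{2,t-1\}\ge2t/3$ arcs joining it to $Z$. Hence $|V(J)|\le3\,\mathrm{ex}(J)+4|Z|$. By (H2), $20\,\mathrm{ex}(J)\le|V(J)|$, and so $\mathrm{ex}(J)\le4|Z|/17$. ∎

### 4.2 Deviations

Suppose that a coalition $C$ with $|C|\le k$ has a profitable deviation from $\mathbf s$. Let $C_R$ and $C_Y$ be its sets of R-agents and Y-agents. We distinguish the following edges.

- An edge of $\mathbf s$ bought by a non-member is *fixed*.
- A 1-edge of $\mathbf s$ bought by a member is *kept* if, after the deviation, some member buys this pair with label 1. We identify the edge with one such purchase. Otherwise it is *dropped*.
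- Every other purchase of a member after the deviation is a *fresh* edge. This includes 2-edges and 3-edges that are bought again.

From now on, paths are taken in the multigraph of all fixed, kept and fresh edges. Retaining parallel edges only adds paths, so every member reaches everyone in this multigraph. Every 1-edge between different fibers is fresh.

Let $\Phi$ be the set of fresh edges and $T$ the number of dropped edges. In $\mathbf s$, an R-agent buys $p-1$ edges of label at least 2, and a Y-agent buys one. Since every member saves at least one edge,
$$|\Phi|\le T+(p-2)|C_R|.\tag{1}$$

A cell $w$ is *missing* for a member $x$ in either of two cases:

- $w\in B(u)$ for a dropped edge $\{x,u\}$ that $x$ bought in $\mathbf s$;
- $x\in C_R$ and $w$ is an out-neighbor of the cell of $x$.

A fresh 1-edge $\{x,u\}$ with $u\notin F(x)$ *covers* $w$ for $x$ if $u\in w$ or a fixed 2-edge joins $u$ to $w$. In both cases $w\in B(u)$.

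**Lemma 7.** *Let $w$ be missing for $x$. Unless some edge covers $w$ for $x$, every temporal path from $x$ to $w$ first enters $w$ by a fresh edge of label at least 2.*

*Proof.* By (P), $x\notin w$. Fixed 3-edges lie inside cells, so suppose that a path first enters $w$ by a 1-edge or a fixed 2-edge. In the first case, let $u$ be the endpoint of this edge in $w$. In the second case, let $u$ be its endpoint outside $w$. Then $w\in B(u)$, and either $u=x$ or $\{x,u\}$ is a 1-edge.

Suppose that $u\in F(x)$. By (P), $u$ is the only agent of this fiber with $w\in B(u)$. As $w$ is missing, either $\{x,u\}$ is dropped, or $u=x$ and the 2-edge from $x$ to $w$ is not fixed. Both are impossible. So $u\notin F(x)$, and $\{x,u\}$ covers $w$ for $x$. ∎

We now exclude all values of $T$, starting with the large ones.

**Lemma 8.** $T\le p^3$.

*Proof.* Put $L=p-8k$. Consider a member $x\in F_c$ that bought $T_x$ of the dropped edges. Let $D_x$ be the set of cells outside $W_c$ in the blocks of their other endpoints. Every block of an agent of $F_c$ has at least $L$ cells outside $W_c$. By (P), $|D_x|\ge LT_x$.

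We claim that $|B(u)\cap D_x|\le L-1$ for every $u\notin F_c$. If $u$ is a Y-agent of $F_{c^*}$, then $B(u)$ has $L$ cells and one of them lies in $W_c$. For any other $u$, choose a color $\gamma$ such that $x$ buys no 1-edge to an R-agent of color $\gamma$ in $\mathbf s$. By (P), the out-neighbors of the cells of color $\gamma$ in $W_c$ lie outside $D_x$. So (H3) gives $|B(u)\cap D_x|<p+8k-16k=L$.

Let $m_1$ count the fresh 1-edges and $m_2$ the other fresh edges. Let $\nu_x$ be the number of agents joined to $x$ by a fresh 1-edge. Every fresh edge has a member as an endpoint, so at most $m_2+k$ cells meet fresh edges of label at least 2. By Lemma 7,
$$LT_x\le(L-1)\nu_x+m_2+k.$$
We sum over $x\in C$, using $\sum_x\nu_x\le m_1+k^2/2$ and $k\le L-1$. With (1), this gives
$$LT\le(L-1)|\Phi|+Lk^2\le(L-1)(T+pk)+Lk^2 .$$
Hence $T\le2p^2k\le p^3$. ∎

**Lemma 9.** $T=0$.

*Proof.* Suppose that $T\ge1$. For each dropped edge, take the endpoint that did not buy it in $\mathbf s$, and let $U$ be the set of these agents. Then $1\le|U|\le p^3$ and $T\le k|U|$.

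Let $A$ consist of all out-arcs of the cells of $C_R$ and all arcs that end at an agent of $U$. At least $8k$ arcs end at each agent, and at most $k$ of them start in a cell of $C_R$. Thus
$$|A|\ge(p-1)|C_R|+7k|U|.\tag{2}$$

Let $Z$ be the set of cells that meet $C\cup U$. Every arc of $A$ has an end in $Z$. Let $X_1$ be the set of cells outside $Z$ that meet a fresh edge, so $|X_1|\le|\Phi|$. Let $X_2$ be the set of all other ends of arcs of $A$ outside $Z$.

For $w\in X_2$, pick an arc $a_w\in A$ at $w$. By the definition of $A$, the cell $w$ is missing for some member $x$, and the 2-edge of $a_w$ in $\mathbf s$ joins $w$ to $F(x)$. No fresh edge meets $w$. By Lemma 7, there are a fresh 1-edge $\{x,u\}$ with $u\notin F(x)$ and a fixed 2-edge from $u$ to $w$. The arc $b_w$ of this 2-edge differs from $a_w$, and it joins $w$ to $Z\cup X_1$. Let $X_3=\{w\in X_2:b_w\in A\}$.

Let $J$ be the graph on $Z\cup X_1\cup X_2$ formed by $A$ and all arcs $b_w$. It has at most $|Z|+|\Phi|+|A|\le p^5$ cells. In $J-Z$, every arc joins $X_2$ to $X_1$, and the cells of $X_2$ have degree at most 1. So Lemma 6 applies. As $J$ has $|A|+|X_2|-|X_3|$ arcs, we obtain
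$$|A|-|X_3|-|Z|-|\Phi|\le\mathrm{ex}(J)\le|Z|/4 .$$

Every cell of $X_3$ has two arcs joining it to $Z$. Applying Lemma 6 to these arcs on $Z\cup X_3$ gives $|X_3|\le5|Z|/4$. With (1) and $|Z|\le k+|U|\le2k|U|$, we get
$$|A|\le|\Phi|+\tfrac52|Z|\le(p-2)|C_R|+6k|U|,$$
which contradicts (2). ∎

The remaining case needs an exact count. A coalition whose members all need the same cell can save almost one edge per member by sharing it.

**Lemma 10.** *There is no profitable deviation with $T=0$.*

*Proof.* **Step 1: only R-agents buy fresh edges.** In $\mathbf s$, a Y-agent buys one 3-edge and otherwise only 1-edges to Y-agents. All these 1-edges of $C_Y$ are kept, and only members of $C_Y$ can buy them. Since $C_Y$ saves at least $|C_Y|$ edges, its members buy nothing else.

If $C_R=\emptyset$, there are no fresh edges. By (P), a member $y_w$ then does not reach $r_w$. So $C_R\ne\emptyset$.

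Call a cell *busy* if its R-agent is a member, and *idle* otherwise. The *head* of a fresh edge is the endpoint that does not buy it. Any endpoint of a fresh edge in an idle cell is its head.

**Step 2: four kinds of needs.** A *need* $(x,w)$ is an arc from the cell of some $x\in C_R$ to a cell $w$, called its *target*. There are $(p-1)|C_R|$ needs. Each need is of the first of the following kinds that applies.

- *Covered:* some edge covers $w$ for $x$.
- *Direct:* a fresh 2-edge joins $F(x)$ to $w$.
- *Relayed:* there are a fresh 1-edge $\{x,u\}$ and a fresh 2-edge from $u$ to $w$. We fix one such choice and call $\{x,u\}$ an *access edge*.
- *Late:* none of the above holds. We then also call $w$ late.

If $(x,w)$ is late, Lemma 7 shows that $x$ cannot arrive in $w$ before time 3. So $x$ cannot use a fixed 3-edge inside $w$. The last edge on its path to $y_w$ is therefore a fresh edge of label at least 3 with head $y_w$. If $w$ is idle, there is likewise such an edge with head $r_w$.

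**Step 3: covered and direct needs save nothing.** Assign to each covered need an edge that covers it, and to each direct need a fresh 2-edge from its definition. We claim that no edge is assigned twice.

Consider a 2-edge $\{u,z\}$ assigned to $(x,w)$, with $u\in F(x)$ and $z\in w$. The tournament has an arc from the type of $u$ to the type of $z$. This determines which endpoint is $u$, and thus $w$. By (P), it also determines $x$.

Now consider a 1-edge $\{x,u\}$ that covers $(x,w)$. The agent $u$ is not in the cell of $x$, because the block of a Y-agent contains no out-neighbor of its cell. A second need of $x$ with target in $B(u)$ would close a cycle of length 3 or 4, contrary to (H1).

Suppose instead that $\{x,u\}$ also covers a need of $u$, so $u\in C_R$. The fixed 2-edges at an agent of $C_R$ belong to in-arcs of its cell. So $H$ has a directed walk of length 1 or 2 from the cell of $x$ to the cell of $u$, and another one back. This again contradicts (H1), which proves the claim.

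Call the relayed and late needs *shared*, and call the unassigned fresh edges *spare*. By the claim and (1),
$$\#\text{shared needs}-\#\text{spare edges}=(p-1)|C_R|-|\Phi|\ge|C_R|.\tag{3}$$

**Step 4: a subgraph with many arcs.** Let $\mathcal L$ be the set of late cells and $\mathcal E$ the set of access edges. Let $X$ be the set of idle cells that are targets of shared needs or meet an access edge. For each $v\in X$, we choose a fresh edge $e_v$ with head in $v$ by the first rule that applies.

- **(a)** If $v$ is late, choose an edge of label at least 3 from Step 2.
- **(b)** If $v$ contains the endpoint $u$ of an access edge, choose the 2-edge at $u$ of a corresponding relayed need.
- **(c)** Otherwise $v$ is the target of a relayed need. Choose the 2-edge of this need. Its buyer is an endpoint of an access edge.

For every $v\in\mathcal L$, Step 2 provides one further edge of label at least 3 with head in $v$. Together with the access edges, we have selected $|X|+|\mathcal L|+|\mathcal E|$ distinct fresh edges.

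Let $J$ start with the busy cells, the cells of $X$, and all shared needs. Add every need that is assigned a selected edge. If that edge is $e_v$, the target of the need is $v$ or the busy cell of the buyer of $e_v$, so it is already in $J$.

If the edge is an access edge $\{x,u\}$, assigned to $(x,w)$, then $w$ may be neither busy nor in $X$. In that case $u\notin w$, so a fixed 2-edge joins $u$ to $w$. The arc of this 2-edge is not a need. For each such new cell $w$, add $w$ and one such arc to $J$. These additions contribute equally many cells and arcs.

Every selected edge that is not spare has contributed its own need. By (3),
$$\mathrm{ex}(J)\ge\#\text{shared needs}+\big(|X|+|\mathcal L|+|\mathcal E|-\#\text{spare edges}\big)-|C_R|-|X|\ge|\mathcal L|+|\mathcal E|.\tag{4}$$

**Step 5: applying sparsity.** Let $Z$ consist of the late cells, the cells that meet access edges, and the cells of the buyers of the edges chosen by rule (b). Every access edge meets at most one idle cell, so $|Z|\le|\mathcal L|+3|\mathcal E|$.

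Every shared need meets $Z$, and so does every arc added because of an access edge. Edges chosen by rule (a) are spare. For an edge $e_v$ chosen by rule (b) or (c), the cell of its buyer lies in $Z$. So an arc of $J-Z$ can only be a need that is assigned some $e_v$ and has target $v$. Such an arc joins a busy cell to $v\in X$, and there is at most one for each $v$. Hence $J-Z$ is a star forest.

If $Z=\emptyset$, then $J$ is a nonempty forest and $\mathrm{ex}(J)<0$, contradicting (4). Otherwise, since $J$ has at most $3pk$ cells, Lemma 6 and (4) give
$$|Z|/3\le\mathrm{ex}(J)\le|Z|/4,$$
which is also a contradiction. ∎

*Proof of Theorem 4.* By Lemmas 9 and 10, no coalition of at most $k$ agents has a profitable deviation from $\mathbf s$. The profile uses the labels $1,2,3$ and has at least $n^2/(4p)$ edges. ∎

**Corollary 11.** *Let $k\le n^{1/90}/2000$, and let $n$ be a multiple of $60p^3$ for the prime $p$ of Theorem 4. Then*
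$$\frac{n}{16000\,k}\le\mathrm{PoA}_k\le\frac{3n+n(n-1)/k}{2n-4},$$
*so $\mathrm{PoA}_k\in\Theta(n/k)$.*

*Proof.* We have $n\ge(2000k)^{90}\ge p^{90}$. Theorem 4 therefore gives $\mathrm{PoA}_k\ge n/(8p)\ge n/(16000k)$. The upper bound is Theorem 2. ∎

## 5 Outlook and Open Questions

In the strict uniform label cost model, unrestricted cooperation brings the PoA down to at most $2+O(1/n)$. In the range of Corollary 11, coalitions of size $k$ still leave it at $\Theta(n/k)$. Two questions remain: (i) Does the lower bound $\Omega(n/k)$ hold for all $k\le n$, or does the PoA drop faster beyond some power of $n$? (ii) Is $\mathrm{PoA}_n$ bounded away from 1 for large $n$?

Our equilibria rely on every member of a coalition having to gain. Three agents that buy 2-edges into the same cell can save one edge in total if one of them buys two 4-edges into that cell instead. It would be interesting to know how much side payments reduce the PoA, and how coalitions affect the other label cost functions of Gawendowicz et al. [2026].
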